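\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IMP}{\mathrm{IMP}}
\newcommand{\DET}{\mathrm{DET}}
\newcommand{\Tl}{\mathbb{T}}
\newcommand{\Md}{\mathbb{M}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Deterministic Implementation beyond Posterior Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Under an atomless prior, every feasible distribution of posterior means can be generated without randomization. We ask what survives when the receiver's action is not a posterior mean. States and actions lie in a compact interval, and the receiver's marginal utility is smooth, with a positive derivative in the state and a negative derivative in the action. Deterministic signals generate every feasible action distribution under every atomless prior if and only if the action is, up to relabeling, the posterior mean of a fixed function of the state. For any other real-analytic receiver, the equivalence fails under every prior with a density. For \emph{ranked} receivers, such as a buyer with strictly monotone absolute risk aversion, we determine exactly which feasible targets need randomization under an atomless prior. It always suffices to randomize between disclosing the state and sending one other message. For these receivers and priors we also characterize the extreme points of the feasible set.
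\end{abstract}

\section{Introduction}

A designer often cares about an experiment only through the distribution $G$ of the action that it induces. Her problem is then
\begin{equation}\label{Eq: Problem}
\max_G V(G)\qquad\text{subject to}\qquad G\in\mathcal A\subseteq\IMP(F),
\end{equation}
where $\IMP(F)$ is the set of action distributions that experiments can induce under the prior $F$. When the action is the posterior mean and $F$ is atomless, \citet{Sun} observes that the backward Monge theorem of \citet{NWZ} yields a \emph{feasible-set equivalence}: every $G\in\IMP(F)$ is induced by a partition of the state space. The designer then never has to commit to a lottery, whatever her objective and constraints.

Many actions are not posterior means. The most that a risk-averse buyer will pay depends on the risk that she still faces, and the safety of an electoral district depends on how polarized it is. In such cases the action $a$ solves a nonlinear equation $\E[u(a,X)]=0$ under the posterior. Is the equivalence a general benefit of an atomless state, or a special property of means? If it fails, which targets need randomization, and how much do they need? We study these questions in the one-dimensional model of \citet{KCW}, with $u$ twice continuously differentiable, $u_x>0$, and $u_a<0$.

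Our first result is a converse to the equivalence theorem. The equivalence holds for all atomless priors if and only if $u(a,x)=c(a)[\psi(x)-\psi(a)]$, so that the action is a relabeled posterior mean of $\psi(X)$. For every other receiver, there are a prior with a density and a continuous, state-independent sender payoff under which the unique optimal outcome is random. If such a receiver is real-analytic, the equivalence fails under \emph{every} prior with a density.

Our second result locates the failure for \emph{ranked} receivers, meaning those for whom $u_x$ is strictly log-supermodular or strictly log-submodular. Under an atomless prior, each feasible target divides the states into a lower tail, an upper tail, and a middle interval. On the tails, all implementations coincide. In the middle, randomization can always be removed. The two cutoffs can be read from any one implementation, so we obtain an exact test: the target has a deterministic implementation if and only if that implementation is already deterministic on the tails. When the test fails, one kind of lottery suffices. Each state is either disclosed or assigned to a single pooled message.

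The argument differs from the one for means. With a posterior mean, exchanging states between two messages helps one of them only at the expense of the other. With a ranked receiver, an exchange can help both, because one action is more tolerant of dispersion than the other. Where these gains have not been exhausted in either direction, they absorb the errors made in replacing a lottery by a fine partition. Where they have been exhausted, the implementation is pinned down, including any lottery that it contains.

Our third result describes the extreme points of $\IMP(F)$ for a ranked receiver and an atomless prior. Each has a unique implementation, which is single-dipped on one side of a cutoff and single-peaked on the other. We apply the results to demand curves and to districting. For example, partitions generate every feasible demand curve under every atomless prior exactly when the buyer has constant absolute risk aversion.

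\paragraph{Related literature}
The closest papers are \citet{Sun} and \citet{NWZ}, which treat posterior means. We use the theorem of \citet{NWZ} for the ``if'' part of our first result. Their Proposition~2.2 shows that, under an atomless prior, the left-curtain coupling of \citet{BJ} is carried by the diagonal and the graph of a function of the state. For means, this coupling is one implementation among many, and another can be chosen to avoid the lottery. We show that a ranked receiver forces the analogous coupling on the tails. Our counting and averaging arguments on the tails adapt those of these two papers, and Step~2 in Appendix~\ref{App: Ranked} is a nonlinear version of the minimality of shadows in \citet{BJ}.

\citet{KCW}, building on \citet{Kolotilin}, study optimal signals for a sender who prefers higher actions. We borrow their model, their dual prices, their notions of single-dipped and single-peaked disclosure, and their exchange of one state for two. They also note that an optimal signal may be random under an atomless prior. We fix the action distribution and study all of its implementations. This lets us identify every receiver in the model for whom the equivalence holds and, in the ranked case, every target for which it fails.

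Extreme points of the feasible set are characterized by \citet{KMS} and \citet{ABSY} for means and by \citet{YZ} for quantiles. \citet{KWq} point out that no comparable description of the feasible set was available for statistics between the median and the mean. Theorem~\ref{Thm: Extreme} gives its extreme points for the ranked ones.

Finally, with finitely many actions, randomization can be removed by the theorem of \citet{DWW}; see also \citet{Zeng}. That argument preserves finitely many integrals, whereas we must preserve a continuum of obedience constraints. \citet{Ercan} obtains backward Monge approximations for multidimensional means under additional support hypotheses. Our state remains one-dimensional, and it is the receiver who is nonlinear.

Section~\ref{Sec: Equivalence} presents the model and the converse theorem. Section~\ref{Sec: Targets} identifies the targets that need randomization, and Section~\ref{Sec: Extreme} treats extreme points. Section~\ref{Sec: Applications} gives the applications and Section~\ref{Sec: Conclusion} concludes. The longer proofs are in the Appendix.

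\section{When does feasible-set equivalence hold?}\label{Sec: Equivalence}

The state $X\in[0,1]$ has an atomless prior $F$. We use the same letter for a distribution and its cdf. A receiver observes a message and chooses an action $A\in[0,1]$. His marginal utility of the action is $u(a,x)$. Throughout, we assume
\begin{equation}\label{Eq: Assumptions}
u\in C^2([0,1]^2),\qquad u_x>0,\qquad u_a<0,\qquad u(x,x)=0,
\end{equation}
where $u_a$ and $u_x$ are the partial derivatives in the first and second arguments. The last condition labels each action by the state in which it is optimal. At a posterior $\eta$, the receiver takes the unique action $a$ with $\int u(a,x)\,d\eta(x)=0$.

A \emph{coupling} of $G$ and $F$ is a joint law $\gamma$ of $(A,X)$ with $A\sim G$ and $X\sim F$. Write $\gamma_a$ for the law of $X$ given $A=a$, and call
\begin{equation*}
e_\gamma(a):=\int u(a,x)\,d\gamma_a(x)
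\end{equation*}
the \emph{surplus} of action $a$. Statements about surplus are understood $G$-almost everywhere. An \emph{implementation} of $G$ is a coupling with zero surplus. Implementations are exactly the joint laws of action and state that experiments generate, since messages inducing the same action can be merged. An implementation is \emph{deterministic} if $A=T(X)$ almost surely for a Borel map $T$. It is \emph{deterministic on} a set of states $E$ if this holds on $\{X\in E\}$.

Let $\IMP(F)$ be the set of distributions that have an implementation, and $\DET(F)$ the set of those that have a deterministic one. Zero surplus means that $\int q(a)u(a,x)\,d\gamma=0$ for all continuous $q$. Hence $\IMP(F)$ is convex and weakly compact, as is the set of implementations of each target.

\begin{definition}
The receiver is \emph{\textbf{linear}} if $u(a,x)=c(a)[\psi(x)-\psi(a)]$ for a positive function $c$ and a strictly increasing function $\psi$.
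\end{definition}

A linear receiver takes the action $\psi^{-1}(\int\psi\,d\eta)$. He is covered by the following result.

\begin{lemma}[\citealp{NWZ}, Theorem 2.1]\label{Lemma: NWZ}
Let $M$ and $Y$ be integrable real random variables with $\E[Y|M]=M$, and let the law of $Y$ be atomless. There is a Borel map $S$ such that $S(Y)$ has the law of $M$ and $\E[Y|S(Y)]=S(Y)$.
\end{lemma}

\begin{theorem}[Only means]\label{Thm: Only_means}
Under \eqref{Eq: Assumptions}, the following are equivalent:
\begin{enumerate}
\item[(a)] The receiver is linear.
\item[(b)] $\DET(F)=\IMP(F)$ for every atomless prior $F$.
\item[(c)] For every prior $F$ with a density and every continuous $v:[0,1]\to\mathbb R$, some maximizer of $\int v\,dG$ over $\IMP(F)$ belongs to $\DET(F)$.
\end{enumerate}
If $u$ is real-analytic on a neighborhood of $[0,1]^2$, they are also equivalent to:
\begin{enumerate}
\item[(d)] $\DET(F)=\IMP(F)$ for at least one prior $F$ with a density.
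\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{Thm: Only_means}]
Under (a), zero surplus reads $\E[\psi(X)|\psi(A)]=\psi(A)$. Apply Lemma~\ref{Lemma: NWZ} to $(\psi(A),\psi(X))$ and set $T=\psi^{-1}\circ S\circ\psi$. This proves (b), which implies (c) and (d). For the converse implications, see Appendix~\ref{App: Only_means}.
\end{proof}

\textbf{Implication of Theorem~\ref{Thm: Only_means}.}
An arbitrarily small departure from linearity destroys the equivalence. By (c), this is visible in an ordinary persuasion problem, with a state-independent payoff and no side constraints. By (d), for an analytic receiver no choice of prior density restores it.

\textbf{Remark.}
The prior that we construct to refute (c) is supported on two intervals. Statement (d) covers all densities, including the uniform one. Assumption \eqref{Eq: Assumptions} excludes posterior quantiles, about which we make no claim.

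\section{Which targets need randomization?}\label{Sec: Targets}

Fix an atomless prior $F$ and a target $G\in\IMP(F)$. We proceed in two steps. The first applies to every receiver and confines randomization to two tails of the state space. The second determines the implementation on those tails when the receiver is ranked.

\subsection{Decomposition into two tails and a middle interval}

Adapting the terminology of \citet{Sun}, we call $z$ a \emph{separating cutoff} of an implementation if $\1_{\{A>z\}}=\1_{\{X>z\}}$ almost surely. To find cutoffs that all implementations share, we ask which actions can be given positive surplus without giving negative surplus to any other.

\begin{proposition}\label{Prop: Decomposition}
There are cutoffs $z^+,z^-\in[0,1]$, separating for every implementation of $G$, with the following properties:
\begin{enumerate}
\item Some coupling $\gamma^+$ has nonnegative surplus that is positive on $[0,z^+]$. Every coupling with nonnegative surplus has zero surplus on $(z^+,1]$.
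\item Some coupling $\gamma^-$ has nonpositive surplus that is negative on $(z^-,1]$. Every coupling with nonpositive surplus has zero surplus on $[0,z^-]$.
\end{enumerate}
These properties determine $F(z^+)$ and $F(z^-)$. We can and do take $z^+$ to be the smallest, and $z^-$ the largest, point with the required value of $F$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{Prop: Decomposition}]
See Appendix~\ref{App: Decomposition}.
\end{proof}

Define the \emph{tails} and the \emph{middle} by
\begin{equation*}
\Tl:=[0,z^-]\cup(z^+,1]\qquad\text{and}\qquad\Md:=(z^-,z^+].
\end{equation*}
If $z^+\le z^-$, the middle is empty. Actions in the middle can be given surplus of either sign, and this is enough to dispense with randomization there.

\begin{proposition}\label{Prop: Middle}
The implementations of $G$ that are deterministic on $\Md$ form a dense $G_\delta$ subset of all implementations of $G$, in the weak topology.
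\end{proposition}
\begin{proof}[Proof of Proposition~\ref{Prop: Middle}]
See Appendix~\ref{App: Middle}.
\end{proof}

The proof replaces a given implementation by a fine partition, which creates small errors in the obedience constraints. It cancels them exactly by mixing in a small amount of a coupling with the opposite surplus. Baire's theorem then removes the remaining randomness.

\subsection{Sorting within the tails}

For two actions, write $a\prec b$ if $u_x(b,\cdot)/u_x(a,\cdot)$ is strictly increasing. Equivalently, $u(b,\cdot)$ is a strictly convex function of $u(a,\cdot)$, so action $b$ is more tolerant of dispersion.

\begin{definition}
The receiver is \emph{\textbf{ranked}} if either $a\prec b$ for all $a<b$, or $b\prec a$ for all $a<b$.
\end{definition}

A sufficient condition is that $u_{ax}/u_x$ be strictly increasing in $x$ for all $a$, or strictly decreasing in $x$ for all $a$. This is the condition on the receiver behind the sorting results of \citet{KCW}.

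Given an implementation $\pi$, let the \emph{span} $I(a)$ of action $a$ be the open interval between the lowest and highest points of $\supp\pi_a$.

\begin{definition}
An implementation $\pi$ is \emph{\textbf{upward sorted}} on a set of actions $B$ if, after removing a $G$-null set from $B$, we have $\pi_b(I(a))=0$ for all $a,b\in B$ with $a\prec b$. It is \emph{\textbf{downward sorted}} on $B$ if the same holds with $b\prec a$.
\end{definition}

Upward sorting gives the outer states to the more tolerant action. If higher actions are more tolerant, upward sorting is single-dipped disclosure and downward sorting is single-peaked disclosure. Otherwise the names are reversed. We say that a state $x$ is \emph{disclosed} when it leads to the action $x$ and $\pi_x=\delta_x$. We write $dG/dF$ for the density of the part of $G$ that is absolutely continuous with respect to $F$.

\begin{theorem}[Exact test]\label{Thm: Ranked}
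Suppose that the receiver is ranked, $F$ is atomless, and $\pi$ is any implementation of $G$.
\begin{enumerate}
\item The cutoff $z^+$ is the smallest separating cutoff $z$ of $\pi$ such that $\pi$ is upward sorted on $(z,1]$. The cutoff $z^-$ is the largest separating cutoff $z$ of $\pi$ such that $\pi$ is downward sorted on $[0,z]$.
\item Every implementation of $G$ coincides with $\pi$ on $\{X\in\Tl\}$. There are Borel functions $T$ and $\lambda$ such that almost every state $x\in\Tl$ is disclosed with probability $\lambda(x)$ and otherwise leads to the action $T(x)$. Moreover, $\lambda=dG/dF$ almost everywhere on $\{\lambda>0\}$.
\item $G\in\DET(F)$ if and only if $\pi$ is deterministic on $\Tl$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{Thm: Ranked}]
See Appendix~\ref{App: Ranked}.
\end{proof}

The definition of the tails refers to all couplings of $G$ and $F$, but part 1 recovers them from a single experiment. The structure is also simpler than for means, where a target may have countably many non-separating intervals. Here there is at most one interval on which the designer has any choice. Combining part 2 with Proposition~\ref{Prop: Middle} gives the following.

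\begin{corollary}\label{Cor: One_lottery}
Suppose that the receiver is ranked and $F$ is atomless. Every $G\in\IMP(F)$ has an implementation in which each state $x$ is either disclosed or sent to one action $T(x)$. If $F(\{0<dG/dF<1\})=0$, then $G\in\DET(F)$.
\end{corollary}

The last condition holds for every target that is singular with respect to the prior. It also holds if the target's density is at least the prior's wherever it is positive, which is the condition imposed on each bar of the barcode transport of \citet{NWZ}.

\subsection{Two examples}

Both examples apply to any ranked receiver and any atomless prior. Each consists of one pool and random disclosure, yet the test gives opposite answers.

\begin{example}[\textbf{Random disclosure of low states}]\label{Ex: Low}
\normalfont
Choose $a$ strictly between the action taken under the prior and the top of $\supp F$. Then
\begin{equation*}
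\theta:=\frac{\int_{(a,1]}u(a,x)\,dF(x)}{-\int_{[0,a]}u(a,x)\,dF(x)}\in(0,1).
\end{equation*}
Send every state above $a$ to one pool. Send each state below $a$ to the same pool with probability $\theta$, and disclose it otherwise. The pool induces the action $a$.

Only $a$ has a nonempty span, and all other actions lie below it. So either none of them is more tolerant than $a$ or none is less tolerant. In the first case $z^+=0$, and in the second $z^-=1$. By Theorem~\ref{Thm: Ranked}, this random experiment is the only implementation of its action distribution. Thus $\DET(F)\neq\IMP(F)$ for every ranked receiver and every atomless prior. \qed
\end{example}

\begin{example}[\textbf{Random disclosure of all states}]\label{Ex: All}
\normalfont
Disclose every state with probability one half, and otherwise send an uninformative message. Let $G_0$ be the resulting action distribution. The pool spans the support of the prior, so no separating cutoff has $0<F(z)<1$. Its span contains disclosed states on both sides of the pooled action, so neither sorting condition holds on the whole support. The tails are therefore null, and $G_0\in\DET(F)$.

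Both observations persist if this experiment is mixed with any other. Hence $(1-\varepsilon)G+\varepsilon G_0\in\DET(F)$ for every $G\in\IMP(F)$ and $\varepsilon\in(0,1]$. \qed
\end{example}

By Example~\ref{Ex: All}, a designer with a ranked receiver, a continuous objective, and no side constraints can approach her value with partitions. What she may lose is the ability to attain it, or to meet a constraint exactly.

\section{Extreme points}\label{Sec: Extreme}

For posterior means, the extreme points of the feasible set are the bi-pooling distributions, and each has a deterministic implementation \citep{KMS,ABSY}. The decomposition above yields the counterpart for ranked receivers.

\begin{theorem}\label{Thm: Extreme}
Suppose that the receiver is ranked, $F$ is atomless, and $\pi$ implements $G$. Then $G$ is an extreme point of $\IMP(F)$ if and only if both of the following hold:
\begin{enumerate}
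\item[(i)] For some separating cutoff $z$, $\pi$ is downward sorted on $[0,z]$ and upward sorted on $(z,1]$.
\item[(ii)] For every atom $a$ of $G$, $\Prob(A=a\,|\,X)\in\{0,1\}$ almost surely.
\end{enumerate}
In that case, $\pi$ is the only implementation of $G$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{Thm: Extreme}]
See Appendix~\ref{App: Extreme}.
\end{proof}

By Bauer's maximum principle, every continuous convex objective has a maximizer of this form on $\IMP(F)$. In particular, a sender with a continuous state-independent payoff needs to switch between single-peaked and single-dipped disclosure at most once, however often her payoff rises and falls.

Condition (ii) rules out lotteries only for actions of positive probability. A continuum of pooled actions may still share states with disclosure. The optimum constructed to refute statement (c) of Theorem~\ref{Thm: Only_means} is an extreme point of this kind.

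\section{Applications}\label{Sec: Applications}

Both applications have $u(a,x)=w(x-a)$, where $w\in C^2([-1,1])$, $w'>0$, and $w(0)=0$. With $\rho:=-w''/w'$,
\begin{equation}\label{Eq: Risk}
\frac{\partial}{\partial x}\log\frac{u_x(b,x)}{u_x(a,x)}=\rho(x-a)-\rho(x-b).
\end{equation}
The receiver is therefore linear if and only if $\rho$ is constant, and ranked if $\rho$ is strictly monotone.

\subsection{Demand from a risk-averse buyer}

A buyer learns about his valuation $X$ before seeing a price, as in \citet{RS}, but he has Bernoulli utility $w$. His willingness to pay is the number $a$ at which the posterior expectation of $w(X-a)$ is zero. An experiment thus generates the demand curve $a\mapsto1-G(a^-)$. Theorem~\ref{Thm: Only_means}, Example~\ref{Ex: Low}, and Corollary~\ref{Cor: One_lottery} give the following.

\begin{corollary}
Partitions generate every feasible demand curve under every atomless prior if and only if absolute risk aversion is constant on $[-1,1]$. If it is strictly decreasing or strictly increasing, then under each atomless prior some feasible demand curve requires randomization. In that case, every feasible demand curve is generated by an experiment that, at each valuation, either reveals it or sends one other message.
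\end{corollary}

Risk aversion alone does not create a need for random signals. Wealth effects do.

\subsection{Districting}

In \citet{KWg}, a party receives the share $Q(x-a)$ of the vote among voters of type $x$ when the aggregate shock is $a$. Suppose that $Q(0)=1/2$ and that $Q$ has a positive, continuously differentiable, strictly log-concave density. A district is a distribution of types, and its strength is the shock at which it is tied. This is our model with $w=Q-1/2$. The distribution $G$ of strengths determines the party's seat share at every shock. By \eqref{Eq: Risk}, stronger districts are more tolerant of dispersion.

Let the distribution of types be atomless. Example~\ref{Ex: Low} shows that some feasible seat-share profiles require voters of the same type to be placed in districts of different strengths. By Corollary~\ref{Cor: One_lottery}, two strengths per type always suffice, and one of the two is that of a homogeneous district. Finally, suppose that the designer maximizes the average of any continuous function of district strength, for instance a measure of competitiveness. By Theorem~\ref{Thm: Extreme}, some optimal plan is single-peaked below one cutoff and single-dipped above it.

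\section{Conclusion}\label{Sec: Conclusion}

Among the smooth one-dimensional receivers considered here, the equivalence between deterministic and stochastic experiments for all atomless priors characterizes posterior means. For ranked receivers, its failure is confined to two tails on which the implementation is unique, and it takes a single form: a lottery over whether to disclose the state.

For receivers who are neither linear nor ranked, Propositions~\ref{Prop: Decomposition} and~\ref{Prop: Middle} still confine randomization to the tails, but we do not describe what happens there. Our partition of the middle interval comes from a category argument, and we leave its complexity open.

\appendix
\section{Omitted proofs}

Replacing $(a,x,u)$ by $(1-a,1-x,-u)$ preserves \eqref{Eq: Assumptions}, changes the sign of surplus, and exchanges upward and downward sorting. We therefore prove statements about the tails only for the upper one. Endpoint conventions do not matter. Indeed, an atom of $G$ at a separating cutoff $z$ would draw states from only one side of $z$, hence only the state $z$, and $F$ is atomless.

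\subsection{Proof of Theorem~\ref{Thm: Only_means}}\label{App: Only_means}

We use the dual prices of \citet{KCW}. Call a function of the form $v+q\,u(a,\cdot)$ an \emph{$a$-line}. Suppose that each action in use is assigned an $a$-line $\ell^a=v(a)+q(a)u(a,\cdot)$, and that $\ell^a\le p$ on $\supp F$, where $v,q,p$ are bounded and Borel. Every implementation $\pi$ of a distribution $G$ of these actions satisfies
\begin{equation}\label{Eq: Duality}
\int p\,dF-\int v\,dG=\int\bigl[p(x)-\ell^a(x)\bigr]\,d\pi(a,x)\ge0.
\end{equation}
Equality holds exactly when $\pi$ is carried by the \emph{contact set} $\{(a,x):\ell^a(x)=p(x)\}$.

\paragraph{(c)$\Rightarrow$(a):}
Suppose that the receiver is not linear. For $x<y$, put
\begin{equation*}
\Delta(a,x,y):=u(a,y)-u(a,x),\qquad R:=\frac{u_x(a,x)}{\Delta},\qquad S:=\frac{u_x(a,y)}{\Delta}.
\end{equation*}

\emph{Step 1: There are $0<x_0<a_0<y_0<1$ such that, at $(a_0,x_0,y_0)$,}
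\begin{equation}\label{Eq: Triple}
R\neq R(x_0,x_0,y_0),\qquad\partial_aR\ne0,\qquad\partial_aS\neq0.
\end{equation}
Suppose first that $R(a,x,y)=R(x,x,y)$ whenever $x<a<y$. Taking reciprocals and differentiating in $y$ gives
\begin{equation*}
\frac{u_x(a,y)}{u_x(a,x)}=\frac{u_x(x,y)}{u_x(x,x)},
\end{equation*}
which extends by continuity to $x\le a\le y$. Let $\psi=u(0,\cdot)$ and $c(a)=u_x(a,0)/u_x(0,0)$. Setting $x=0$ gives $u_x(a,y)=c(a)\psi'(y)$ for $y\ge a$. Setting $y=1$ then gives $u_x(a,x)=c(a)\psi'(x)$ for $x\le a$. The receiver would be linear.

Hence $R(\cdot,x,y)$ is not constant on $[x,y]$ for some $x<y$. Applying the mean value theorem to $[R(\cdot,x,y)-R(x,x,y)]^2$ gives a point at which the first two conditions in \eqref{Eq: Triple} hold. They then hold on an open box of triples with $0<x<a<y<1$.

Suppose that $\partial_aS=0$ on this box. Since $S=\partial_y\log\Delta$, the ratio $\Delta(a,x,y)/\Delta(a',x,y)$ does not depend on $y$. Differentiating in $y$ shows that it equals $u_x(a,y)/u_x(a',y)$, so it does not depend on $x$ either. Then $R=-\partial_x\log\Delta$ does not depend on $a$, a contradiction.

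\emph{Step 2: Lines for pooled actions.}
Let $s$ be the sign of $R(x_0,x_0,y_0)-R(a_0,x_0,y_0)$. Let $\sigma$ and $\tau$ be the signs of $s\,\partial_aR$ and $s\,\partial_aS$ at $(a_0,x_0,y_0)$. For an $\varepsilon>0$ chosen below, put
\begin{equation*}
x(a):=x_0+\varepsilon\sigma(a-a_0),\qquad y(a):=y_0+\varepsilon\tau(a-a_0).
\end{equation*}
For $a$ near $a_0$, define $\Lambda(a,z)=v(a)+q(a)u(a,z)$ by $v(a_0)=0$, $q(a_0)=s$, and
\begin{equation*}
\Lambda_a(a,x(a))=\Lambda_a(a,y(a))=0.
\end{equation*}
This is a linear system of differential equations for $(v,q)$, and it gives $q'=-q\,\partial_a\Delta/\Delta$. Consequently,
\begin{equation*}
\Lambda_{az}(a_0,x_0)=s\Delta\,\partial_aR,\qquad\Lambda_{az}(a_0,y_0)=s\Delta\,\partial_aS.
\end{equation*}
These numbers do not depend on $\varepsilon$ and have signs $\sigma$ and $\tau$.

Let $J$ be a small compact interval around $a_0$, so that $J$, $I_1:=x(J)$, and $I_2:=y(J)$ are disjoint. By the mean value theorem in $z$, both $\Lambda_a(a,x(a'))$ and $\Lambda_a(a,y(a'))$ have the sign of $a'-a$ for $a,a'\in J$. Hence, on $I_1\cup I_2$, the function
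\begin{equation*}
p(z):=\max_{a\in J}\Lambda(a,z)
\end{equation*}
touches $\ell^a:=\Lambda(a,\cdot)$ exactly at $x(a)$ and $y(a)$.

\emph{Step 3: Lines for disclosed states.}
We have $p'(x(a))=\Lambda_z(a,x(a))$, so $p$ is $C^2$ on $I_1$ and
\begin{equation*}
p''(x_0)=s\,u_{xx}(a_0,x_0)+|\Lambda_{az}(a_0,x_0)|/\varepsilon.
\end{equation*}
For $t\in I_1$, let $\ell^t$ be the $t$-line tangent to $p$ at $t$; thus $v(t)=p(t)$ and $q(t)=p'(t)/u_x(t,t)$. The line $\ell^{x_0}$ does not depend on $\varepsilon$. Fix $\varepsilon$ so small that $p''(x_0)>(\ell^{x_0})''(x_0)$. By the choice of $s$,
\begin{equation*}
p(y_0)-\ell^{x_0}(y_0)=s\,\Delta(a_0,x_0,y_0)\left[1-\frac{R(a_0,x_0,y_0)}{R(x_0,x_0,y_0)}\right]>0.
\end{equation*}
After shrinking $J$, each $p-\ell^t$ is therefore strictly convex on $I_1$ and positive on $I_2$. So $\ell^t\le p$ on $I_1\cup I_2$, with equality only at $t$.

\emph{Step 4: The persuasion problem.}
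Extend $q$ continuously from $J\cup I_1$ to $[0,1]$, and extend $v$ continuously by
\begin{equation*}
v(a):=\min_{z\in I_1\cup I_2}\bigl[p(z)-q(a)u(a,z)\bigr]-\operatorname{dist}(a,J\cup I_1).
\end{equation*}
The contact set consists of the points $(a,x(a))$ and $(a,y(a))$ with $a\in J$, and $(t,t)$ with $t\in I_1$.

Define $\pi^*$ as follows. With probability one half, draw $A$ uniformly from $J$ and draw $X$ from $\{x(A),y(A)\}$ with the weights that give zero surplus. Otherwise draw $X$ uniformly from $I_1$ and set $A=X$. Let $F$ be the law of $X$, which has a density.

By \eqref{Eq: Duality}, the optimal implementations for $(F,v)$ are exactly those carried by the contact set. For any of them, the prior on $I_2$ determines the mass on the points $(a,y(a))$. Zero surplus then determines the mass on the points $(a,x(a))$, and the prior on $I_1$ determines the rest. Thus $\pi^*$ is the unique optimum. It gives almost every state in $I_1$ two actions with positive probability, so (c) fails.

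\paragraph{(d)$\Rightarrow$(a):}
Let $u$ be analytic and not linear, and let $F$ have a density.

\emph{Step 1: A local configuration.}
We find points $0<x_0<x_1<1$ at which $F$ has a positive derivative, with the following property. Let $b$ be the action taken on learning that $X\in[x_0,x_1]$. There are lines $\ell^{x_0},\ell^b,\ell^{x_1}$ for these three actions such that:
\begin{enumerate}
\item[(L1)] $\ell^b-\ell^{x_0}$ is positive on $(x_0,x_1)$ and has simple zeros at $x_0$ and $x_1$;
\item[(L2)] $\ell^{x_1}-\ell^{x_0}$ is negative on $[x_0,x_1)$, and at $x_1$ it has value zero, derivative zero, and a negative second derivative.
\end{enumerate}

The analytic function $L:=\partial_a\partial_x\log u_x$ is not identically zero, since otherwise $u_x$ would factor and the receiver would be linear. Hence $L(a,x)=(x-a)^k\kappa(a,x)$ for some $k\ge0$ and some continuous $\kappa$ with finitely many zeros on the diagonal. Choose an interior $x_0$ with $\kappa(x_0,x_0)\ne0$ and $F'(x_0)\in(0,\infty)$.

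Relabel states and actions by the map $u(x_0,\cdot)$, and then divide each $u(a,\cdot)$ by $u_x(a,0)$. These operations preserve lines, properties (L1) and (L2), the positivity of $F'$, and the form of $L$. We now have $x_0=0$, $u(0,x)=x$, and
\begin{equation}\label{Eq: Log}
\log u_x(a,x)=\int_0^a\int_0^xL(a',x')\,dx'\,da'.
\end{equation}
Take $x_1=\delta$, where $\delta\downarrow0$ along points at which $F$ has a positive derivative. The prior conditioned on $[0,\delta]$ and rescaled to $[0,1]$ converges to the uniform law, and $u(\delta\alpha,\delta y)/\delta\to y-\alpha$ uniformly. Hence $b/\delta\to1/2$.

Put $m=k+3$ and $\varepsilon=\kappa(0,0)\delta^{k+2}/[m(m-1)(m-2)]$. Define $w_\delta$ on $[0,1]^2$ by
\begin{equation*}
\frac{u(\delta\alpha,\delta y)-u(\delta\alpha,0)}{\delta}=y-\varepsilon\,w_\delta(\alpha,y).
\end{equation*}
Both $w_\delta$ and $\partial_yw_\delta$ vanish at $y=0$. By \eqref{Eq: Log}, uniformly on $[0,1]^2$,
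\begin{equation*}
\partial_y^2w_\delta(\alpha,y)\to g_\alpha''(y),\qquad\text{where}\quad g_\alpha(y):=(y-\alpha)^m-y^m.
\end{equation*}
Set $\ell^{x_0}(\delta y)=-y/\varepsilon$. The differences between $(\delta\alpha)$-lines and $\ell^{x_0}$ are the functions
\begin{equation*}
y\mapsto\beta+\theta y+(1-\varepsilon\theta)\,w_\delta(\alpha,y),\qquad\beta,\theta\in\mathbb R.
\end{equation*}
For $\alpha=b/\delta$, choose $(\beta,\theta)$ so that the difference vanishes at $0$ and $1$. For $\alpha=1$, choose them so that the difference and its derivative vanish at $1$. These coefficients converge as $\delta\to0$. The two differences therefore converge in $C^2[0,1]$ to $P$ and $Q$, where $P$ is $g_{1/2}$ minus its chord over $[0,1]$ and $Q$ is $g_1$ minus its tangent at $1$.

It suffices to verify (L1) for $P$ and (L2) for $Q$, because they then hold for small $\delta$. We have $Q''(1)=-m(m-1)<0$. If $m$ is odd, $P$ and $Q$ are strictly concave, and both properties follow.

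Let $m$ be even. Then $P$ is convex on $[0,\frac14]$ and strictly concave on $[\frac14,1]$, with $P'(0)=1-m2^{1-m}>0$. This gives (L1). Likewise, $Q$ is convex on $[0,\frac12]$ and strictly concave on $[\frac12,1]$, with $Q(0)=2-m<0$. This gives (L2).

\emph{Step 2: The target.}
Return to the original labels. Since $F$ has a positive derivative at $x_0$ and $x_1$, there are arbitrarily small $\eta_0,\eta_1>0$ with
\begin{equation*}
\int_{x_0-\eta_0}^{x_0}u(x_0,x)\,dF(x)+\frac12\int_{x_1}^{x_1+\eta_1}u(x_0,x)\,dF(x)=0.
\end{equation*}
Put $W=[x_0-\eta_0,x_1+\eta_1]$ and $E=[x_1,x_1+\eta_1]$. Pool $[x_0,x_1]$, which induces $b$. Disclose each state in $E$ with probability one half. Pool what remains of $W$, which induces $x_0$. Finally, form one pool from the states below $W$ and one from those above it, ignoring either set if it is null. Let $G$ be the resulting action distribution.

For $t\in E$, let $\ell^t$ be the $t$-line tangent to $\ell^{x_0}$ at $t$. If $\eta_0$ and $\eta_1$ are small, (L1) gives $\ell^b\le\ell^{x_0}$ on $W\setminus[x_0,x_1]$, and (L2) gives $\ell^t<\ell^{x_0}$ on $W\setminus\{t\}$.

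To the lower outer pool assign a decreasing line that meets $\ell^{x_0}$ at the lower end of $W$. To the upper outer pool assign an increasing line that meets $\ell^{x_0}$ at the upper end. Since $u_x$ is bounded away from zero, their slopes can be made larger in absolute value than a common Lipschitz constant of $\ell^{x_0}$, $\ell^b$, and the lines $\ell^t$. Each outer line is then strictly the highest line on its own side of $W$, and it lies below $\ell^{x_0}$ elsewhere.

Let $p$ be the upper envelope of all these lines. Our experiment is carried by the contact set. By \eqref{Eq: Duality}, so is every implementation of $G$. An action $t\in E$ is in contact only with the state $t$, and $G|_E=\frac12F|_E$. Every implementation therefore has $\Prob(A\in E\,|\,X)=\frac12$ on $\{X\in E\}$. Since $F(E)>0$, we conclude that $G\notin\DET(F)$. \qed

\subsection{Proof of Proposition~\ref{Prop: Decomposition}}\label{App: Decomposition}

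The set of couplings with nonnegative surplus is nonempty and closed under countable mixtures. Hence some member $\gamma^+$ maximizes $G(\{e_\gamma>0\})$. Let $S=\{e_{\gamma^+}>0\}$. Every member has zero surplus outside $S$, as we see by averaging it with $\gamma^+$.

Let $\pi$ be an implementation and put $\gamma=(\pi+\gamma^+)/2$. Suppose that, for some $r$, both $S^c\times[0,r)$ and $S\times(r,1]$ have positive $\gamma$-mass. Let $\alpha$ be $\gamma$ conditioned on the first set. Let $\beta$ be $\gamma$ conditioned on $\{e_\gamma\ge1/n\}\times(r,1]$, with $n$ large enough that this set is not null. With subscripts denoting marginals, consider
\begin{equation*}
\gamma-t(\alpha+\beta)+t(\alpha_1\otimes\beta_2+\beta_1\otimes\alpha_2).
\end{equation*}
For small $t>0$ this is a coupling. Actions drawn from $\alpha_1$ receive higher states and gain surplus. Actions drawn from $\beta_1$ lose at most a constant times $t$, so their surplus stays positive. This contradicts the definition of $S$.

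Thus the states used by actions in $S$ lie below those used by the other actions. Let $z^+$ be the smallest point with $F(z^+)=G(S)$. Since $F$ is atomless, $\{A\in S\}=\{X\le z^+\}$ almost surely under $\gamma$, and hence under $\pi$. Zero surplus implies that $A\le z^+$ on this event and $A>z^+$ on its complement. So $z^+$ is separating for $\pi$, and $S=[0,z^+]$ up to a $G$-null set.

Finally, any cutoff $z$ with the stated properties satisfies $F(z)=G(z)=G(S)$. \qed

\subsection{Proof of Proposition~\ref{Prop: Middle}}\label{App: Middle}

We first show that every surplus between two attainable ones is attainable.

\begin{claim}\label{Claim: Sandwich}
Let $G$ be any distribution on $[0,1]$, and let $\gamma^-,\gamma^+$ be couplings of $G$ and $F$. Every Borel function $e$ with $e_{\gamma^-}\le e\le e_{\gamma^+}$ is the surplus of a coupling of $G$ and $F$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{Claim: Sandwich}]
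The map $\gamma\mapsto e_\gamma$ is affine and uniformly bounded. Testing against continuous functions shows that it is continuous into $L^2(G)$ with its weak topology. Its range is therefore convex and weakly compact. By the separation theorem, it suffices to find, for each $q\in L^2(G)$, a coupling $\gamma$ with $\int q\,e_\gamma\,dG\ge\int q\,e\,dG$.

Let $B=\{q>0\}$. The states that $\gamma^+$ assigns to actions in $B$ form a submeasure of $F$ with mass $G(B)$. It is first-order stochastically dominated by the top part of $F$ with that mass, so we can move these states weakly upward onto that part. Likewise, move the states that $\gamma^-$ assigns to $B^c$ weakly downward onto the remaining, bottom part of $F$. The two pieces form a coupling $\gamma$ with $e_\gamma\ge e$ on $B$ and $e_\gamma\le e$ on $B^c$.
\end{proof}

For an implementation $\pi$ of $G$, define
\begin{equation*}
\Psi(\pi):=\inf_f\int\1_{\Md}(a)\,|a-f(x)|\,d\pi(a,x),
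\end{equation*}
where $f$ ranges over continuous maps from $[0,1]$ to itself. By approximation in $L^1(F)$, allowing Borel maps does not change the infimum. For continuous $f$ the integral is continuous in $\pi$, because the marginal $G$ is fixed and $\1_\Md$ can be approximated in $L^1(G)$ by continuous functions. Hence $\Psi$ is upper semicontinuous.

If $\Psi(\pi)=0$, then a sequence $f_n(X)$ converges to $A$ almost surely on $\{A\in\Md\}=\{X\in\Md\}$. So $\Psi(\pi)=0$ exactly when $\pi$ is deterministic on $\Md$. By Baire's theorem, it remains to show that each open set $\{\Psi<1/k\}$ is dense.

Fix an implementation $\pi$ and $\varepsilon\in(0,1)$, and take $\gamma^\pm$ from Proposition~\ref{Prop: Decomposition}. Choose $n$ so that
\begin{equation*}
B:=\{a\in\Md:\ e_{\gamma^+}(a)\ge1/n,\ e_{\gamma^-}(a)\le-1/n\}
\end{equation*}
satisfies $G(\Md\setminus B)\le\varepsilon$. Partition $[0,1]$ into finitely many intervals $C_j$ of length at most $\varepsilon$, on each of which every $u(a,\cdot)$ varies by at most $\varepsilon/n$.

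The measure $\nu:=\pi(B\times\cdot)$ is atomless. So we can partition each $C_j$ into Borel sets $C_{ij}$ with $\nu(C_{ij})=\pi((B\cap C_i)\times C_j)$. Omitting null terms, define
\begin{equation*}
\pi'_a:=\sum_j\pi_a(C_j)\,\nu(\,\cdot\,|\,C_{ij})\quad\text{for }a\in B\cap C_i,\qquad\pi'_a:=\pi_a\quad\text{for }a\notin B.
\end{equation*}
Then $\pi'$ is a coupling of $G$ and $F$, and $|e_{\pi'}|\le(\varepsilon/n)\1_B$.

The function $-(1-\varepsilon)e_{\pi'}/\varepsilon$ lies between $e_{\gamma^-}$ and $e_{\gamma^+}$. By Claim~\ref{Claim: Sandwich}, it is the surplus of a coupling $\gamma$. Hence $\pi'':=(1-\varepsilon)\pi'+\varepsilon\gamma$ is an implementation of $G$. Taking $f$ equal to a point of $C_i$ on each $C_{ij}$ gives $\Psi(\pi'')\le3\varepsilon$.

Finally, $\pi'$ moves each state by at most $\varepsilon$, and $\pi''$ changes a mass of at most $\varepsilon$. So $\pi''\to\pi$ as $\varepsilon\to0$. \qed

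\subsection{Proof of Theorem~\ref{Thm: Ranked}}\label{App: Ranked}

Recall that $\prec$ is either the usual order on actions or its reverse.

\paragraph{Step 1: Every implementation $\pi$ is upward sorted on $(z^+,1]$.}
For rationals $r<r'$, let
\begin{align*}
P&:=\{a>z^+:\ \pi_a([0,r))>0\text{ and }\pi_a((r',1])>0\},\\
Q&:=\{b>z^+:\ \pi_b((r,r'))>0\}.
\end{align*}
Suppose that $\{(a,b)\in P\times Q:a\prec b\}$ has positive $G\otimes G$-measure. Let $\hat\pi$ be the measure $G(da)\pi_a(dx)\pi_a(dx')$. The support of $\hat\pi\otimes\pi$ then contains a point $(a,x,x',b,y)$ with $a,b>z^+$, $a\prec b$, and $x<y<x'$.

There is a weight $\theta\in(0,1)$ such that
\begin{equation}\label{Eq: Exchange}
u(a,y)>\theta u(a,x)+(1-\theta)u(a,x'),\qquad u(b,y)<\theta u(b,x)+(1-\theta)u(b,x').
\end{equation}
Indeed, at the weight that makes the first relation an equality, the second holds by strict convexity. Increasing that weight slightly gives both.

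The inequalities \eqref{Eq: Exchange} and $a,b>z^+$ persist on a product $U\times U'$ of neighborhoods of $(a,x,x')$ and $(b,y)$. Draw these independently from $\hat\pi(\cdot\,|\,U)$ and $\pi(\cdot\,|\,U')$, and add to $\pi$ the signed measure
\begin{equation*}
t\,\E\Bigl[\delta_{(a,y)}-\theta\delta_{(a,x)}-(1-\theta)\delta_{(a,x')}+\theta\delta_{(b,x)}+(1-\theta)\delta_{(b,x')}-\delta_{(b,y)}\Bigr].
\end{equation*}
Both marginals are unchanged, and the measures removed are bounded by a constant times $t\pi$. For small $t>0$ we thus obtain a coupling. Its surplus is nonnegative, and positive on a non-null subset of $(z^+,1]$. This contradicts Proposition~\ref{Prop: Decomposition}.

Therefore, if neither set is null, the essential supremum of $Q$ in the order $\prec$ is at most the essential infimum of $P$. After removing a null set, no $a\in P$ and $b\in Q$ satisfy $a\prec b$. Remove these null sets for all rational pairs. If $\pi_b(I(a))>0$, then $a\in P$ and $b\in Q$ for some rational pair, so $a\prec b$ is impossible.

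\paragraph{Step 2: If $z$ is separating and $\pi$ is upward sorted on $(z,1]$, then $z\ge z^+$.}
Let $\gamma$ be a coupling with nonnegative surplus. We show that $e_\gamma=0$ on $(z,1]$. Applied to $\gamma^+$, this gives $F(z)=G(z)\ge G(z^+)=F(z^+)$, and hence $z\ge z^+$.

Dividing each $u(a,\cdot)$ by $u_x(a,1)$ affects neither the sign of surplus nor $\prec$. So assume in this step that $u_x(a,1)=1$. For $x\in[z,1]$, put
\begin{equation*}
h_{a,x}(y):=\bigl(u(a,y)-u(a,x)\bigr)_+.
\end{equation*}
Fix $\eta>0$. Partition $(z,1]$ into intervals $B_1\prec\dots\prec B_n$ with points $b_i\in B_i$, so that $|u(a,\cdot)-u(b_i,\cdot)|\le\eta$ for $a\in B_i$. Set $b_0=b_1$. The ratio $r_i:=u_x(b_i,\cdot)/u_x(b_{i-1},\cdot)$ is nondecreasing, and $r_i(1)=1$. Integration by parts gives
\begin{equation}\label{Eq: Hinge}
h_{b_i,x}=r_i(x)\,h_{b_{i-1},x}+\int_x^1h_{b_{i-1},s}\,dr_i(s),
\end{equation}
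where the weights on the right are nonnegative and sum to one.

Let $B_{\le i}=B_1\cup\dots\cup B_i$ and $\sigma_i=(\gamma-\pi)(B_{\le i}\times\cdot)$. Define
\begin{equation*}
D_i(x):=\int h_{b_i,x}\,d\sigma_i+4\eta\,G(B_{\le i}),\qquad D_0:=0.
\end{equation*}
We prove by induction that
\begin{equation}\label{Eq: Induction}
D_i\ge0\ \text{ on }[z,1],\qquad D_i(z)\ge r_i(z)D_{i-1}(z)+\int_{B_i}e_\gamma\,dG.
\end{equation}
Discard the null set of actions at which sorting, separation, zero surplus under $\pi$, or nonnegative surplus under $\gamma$ fails. Let $O_i\subseteq(z,1)$ be the union of the spans of the remaining actions in $B_i$.

Suppose that $x\notin O_i$ and $a\in B_i$. Then $\pi_a$ lies weakly on one side of $x$, so $\int h_{a,x}\,d\pi_a=(-u(a,x))_+$. Jensen's inequality gives $\int h_{a,x}\,d\gamma_a\ge(e_\gamma(a)-u(a,x))_+$. Hence $\int h_{a,x}\,d(\gamma_a-\pi_a)$ is nonnegative. It is at least $e_\gamma(a)$ when $x=z$, because $u(a,z)<0$. Replacing $h_{a,x}$ by $h_{b_i,x}$ changes it by at most $4\eta$. Integrating over $B_i$, and using \eqref{Eq: Hinge} and $D_{i-1}\ge0$, we obtain
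\begin{equation*}
D_i(x)\ge r_i(x)D_{i-1}(x)+\1_{\{x=z\}}\int_{B_i}e_\gamma\,dG.
\end{equation*}

Now consider $O_i$. By sorting and separation, $\pi$ assigns almost all states in $O_i$ to actions in $B_{\le i}$. Thus $\sigma_i\le0$ on $O_i$. On each component interval of $O_i$, the continuous function $D_i$ is therefore concave in the variable $u(b_i,x)$. It is nonnegative at the endpoints, which lie outside $O_i$, and hence throughout. This proves \eqref{Eq: Induction}.

Divide the second inequality in \eqref{Eq: Induction} by $u_x(b_i,z)$ and sum over $i$:
\begin{equation*}
\frac{D_n(z)}{u_x(b_n,z)}\ge\sum_{i=1}^n\frac{1}{u_x(b_i,z)}\int_{B_i}e_\gamma\,dG.
\end{equation*}
Since $z$ is separating, $\sigma_n\le0$ on $(z,1]$, so $D_n(z)\le4\eta$. Hence $\int_{(z,1]}e_\gamma\,dG\le4\eta\max u_x/\min u_x$. Letting $\eta\to0$ completes the step. Steps 1 and 2 prove part 1.

\paragraph{Step 3: Two consequences of sorting.}
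Let $\pi$ be any implementation. By Step 1, there is a set $B$ of full $G$-measure in $(z^+,1]$ on which surplus is zero and $\supp\pi_b\cap I(a)=\varnothing$ whenever $a\prec b$. We claim:
\begin{enumerate}
\item[(S1)] For all but countably many $a\in B$, $\supp\pi_a$ has at most two points.
\item[(S2)] For all but countably many states $x$, if $a\prec b$ belong to $B$ and $x\in\supp\pi_a\cap\supp\pi_b$, then $\pi_a=\delta_x$ and $a=x$.
\end{enumerate}

For (S1), attach to an action with support points $x<y<x'$ rationals $r,r'$ with $x<r<y<r'<x'$. If $a\prec b$ had the same pair, the middle point of $b$ would lie in $I(a)$. So each pair is used at most once.

For (S2), suppose that $a\prec b$ share the support point $x$ and that $\pi_a$ is not a point mass. Then $x$ is an endpoint of $I(a)$, say the left one; right endpoints are treated alike. Attach to $x$ a rational $r\in I(a)$ and a rational $t$ with $a\prec t\prec b$. Suppose that two such states $x_1<x_2$, with actions $(a_1,b_1)$ and $(a_2,b_2)$, have the same $(r,t)$. Then $a_1\prec b_2$, while $x_2\in(x_1,r)\subseteq I(a_1)$ and $x_2\in\supp\pi_{b_2}$. This is impossible, so there are only countably many such states. At any other shared state, $\pi_a=\delta_x$, and zero surplus gives $a=x$.

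\paragraph{Step 4: Uniqueness on the tail.}
Let $\pi$ and $\pi'$ be implementations, and apply Step 3 to their average $\bar\pi$. A set of at most two states carries at most one distribution that gives a prescribed action zero surplus. By (S1), $\pi_a=\pi'_a$ for almost every $a>z^+$ that is not an atom of $G$.

Both implementations assign exactly the states above $z^+$ to the actions above $z^+$. They therefore assign the same measure of states, in total, to the atoms of $G$ above $z^+$. For such an atom $a$, the law $\bar\pi_a$ is atomless. By (S2), the supports for distinct atoms meet in a countable set. Hence the atom is the same function of the state under $\pi$ and under $\pi'$. The two implementations thus agree on $\{X>z^+\}$.

\paragraph{Step 5: The form of the lottery.}
Let $D=\{a\in B:\pi_a=\delta_a\}$. For almost every $x>z^+$, the law of $A$ given $X=x$ is carried by $\{a\in B:x\in\supp\pi_a\}$. By (S2), this set contains at most one action outside $D$. Its only possible member in $D$ is $x$ itself. So we may take $\lambda(x)=\Prob(A\in D\,|\,X=x)$ and $T(x)=\E[A\,|\,X=x,\ A\notin D]$.

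Since $A=X$ on $\{A\in D\}$, we have $G|_D=\lambda F$. Thus $\lambda=dG/dF$ on $D$ and $\lambda=0$ elsewhere, almost everywhere. This proves part 2.

For part 3, a deterministic implementation must agree with $\pi$ on the tails, so the condition is necessary. Conversely, if $\pi$ is deterministic on $\Tl$, then any implementation supplied by Proposition~\ref{Prop: Middle} is deterministic on both $\Tl$ and $\Md$. \qed

\subsection{Proof of Theorem~\ref{Thm: Extreme}}\label{App: Extreme}

By part 1 of Theorem~\ref{Thm: Ranked}, condition (i) implies $z^+\le z\le z^-$. Conversely, if $G(\Md)=0$, then (i) holds with $z=z^+$. So (i) is equivalent to $G(\Md)=0$, and it makes $\pi$ the only implementation of $G$.

\paragraph{Necessity of (i).}
Suppose that $G(\Md)>0$. If $G|_\Md$ were a single atom, $\pi$ would be upward sorted on $(z^-,1]$, contradicting $z^-<z^+$. Hence, for some $n$, the set $\{e_{\gamma^+}\ge1/n,\ e_{\gamma^-}\le-1/n\}$ contains disjoint non-null sets $B_1$ and $B_2$. Let $G_i=G(\cdot\,|\,B_i)$.

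Let $\beta$ be $\gamma^+$ conditioned on $\{A\in B_2\}$, with state marginal $\beta_2$. For small $t>0$, the measure $\gamma^+-t\beta+t\,G_1\otimes\beta_2$ is a coupling of $G+t(G_1-G_2)$ and $F$ with nonnegative surplus. The same construction with $\gamma^-$ gives one with nonpositive surplus. By Claim~\ref{Claim: Sandwich}, $G+t(G_1-G_2)\in\IMP(F)$. Exchanging $B_1$ and $B_2$ shows that $G$ is not extreme.

\paragraph{Necessity of (ii).}
Suppose that (i) holds but (ii) fails at an atom $a$. By part 2 of Theorem~\ref{Thm: Ranked}, there are $\eta>0$ and a non-null set $E$ of states at which both disclosure and the action $a$ have probability at least $\eta$. Since $F$ is atomless, there is a function $h$, supported on $E$ and not almost everywhere zero, with $|h|\le\eta$ and $\int h\,u(a,\cdot)\,dF=0$. Moving the signed measure $\pm hF$ of states from disclosure to $a$ preserves zero surplus. This gives two distinct feasible distributions with average $G$.

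\paragraph{Sufficiency.}
Suppose that (i) and (ii) hold and that $G=(G'+G'')/2$, with implementations $\pi'$ and $\pi''$. By uniqueness, $(\pi'+\pi'')/2=\pi$. Hence $\pi'=h\pi$ for a bounded function $h$. Both measures have state marginal $F$, so $h=1$ almost surely at the states where $\pi$ does not randomize. By (ii), $h=1$ almost surely at the atoms of $G$.

By (S1), almost every other action $a$ either discloses the state or pools two states $x<a<y$. By (S2), outside a null set of states, a pooled state $s$ can be randomized only if $s\prec a$ on the upper tail, and only if $a\prec s$ on the lower tail. Since $x$ and $y$ lie on opposite sides of $a$, at least one of them is not randomized. So $h(a,\cdot)=1$ at that state, and zero surplus under $\pi'$ forces $h(a,\cdot)=1$ at the other.

Thus $\pi'$ and $\pi$ agree on all pooled actions. Their remaining parts lie on the diagonal and have the same state marginal, so they agree as well. Hence $G'=G$, and $G$ is extreme. \qed

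\begin{thebibliography}{99}

\bibitem[Arieli et~al.(2023)]{ABSY}
Arieli, Itai, Yakov Babichenko, Rann Smorodinsky, and Takuro Yamashita. 2023. ``Optimal persuasion via bi-pooling.'' \emph{Theoretical Economics} 18(1):15--36.

\bibitem[Beiglb\"ock and Juillet(2016)]{BJ}
Beiglb\"ock, Mathias, and Nicolas Juillet. 2016. ``On a problem of optimal transport under marginal martingale constraints.'' \emph{Annals of Probability} 44(1):42--106.

\bibitem[Dvoretzky et~al.(1951)]{DWW}
Dvoretzky, Aryeh, Abraham Wald, and Jacob Wolfowitz. 1951. ``Elimination of randomization in certain statistical decision procedures and zero-sum two-person games.'' \emph{Annals of Mathematical Statistics} 22(1):1--21.

\bibitem[Ercan(2026)]{Ercan}
Ercan, Eren. 2026. ``Vector balancing in convex order.'' arXiv:2609.38228.

\bibitem[Kleiner et~al.(2021)]{KMS}
Kleiner, Andreas, Benny Moldovanu, and Philipp Strack. 2021. ``Extreme points and majorization: Economic applications.'' \emph{Econometrica} 89(4):1557--1593.

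\bibitem[Kolotilin(2018)]{Kolotilin}
Kolotilin, Anton. 2018. ``Optimal information disclosure: A linear programming approach.'' \emph{Theoretical Economics} 13(2):607--635.

\bibitem[Kolotilin et~al.(2025)]{KCW}
Kolotilin, Anton, Roberto Corrao, and Alexander Wolitzky. 2025. ``Persuasion and matching: Optimal productive transport.'' \emph{Journal of Political Economy} 133(4):1334--1381.

\bibitem[Kolotilin and Wolitzky(2020)]{KWg}
Kolotilin, Anton, and Alexander Wolitzky. 2020. ``The economics of partisan gerrymandering.'' Working paper.

\bibitem[Kolotilin and Wolitzky(2024)]{KWq}
Kolotilin, Anton, and Alexander Wolitzky. 2024. ``Distributions of posterior quantiles via matching.'' arXiv:2402.17142.

\bibitem[Nutz et~al.(2024)]{NWZ}
Nutz, Marcel, Ruodu Wang, and Zhenyuan Zhang. 2024. ``Martingale transports and Monge maps.'' \emph{Annals of Applied Probability} 34(6):5556--5577.

\bibitem[Roesler and Szentes(2017)]{RS}
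Roesler, Anne-Katrin, and Bal\'azs Szentes. 2017. ``Buyer-optimal learning and monopoly pricing.'' \emph{American Economic Review} 107(7):2072--2080.

\bibitem[Sun(2026)]{Sun}
Sun, Junze. 2026. ``Deterministic implementation of mean-preserving contractions.'' arXiv preprint, October.

\bibitem[Yang and Zentefis(2024)]{YZ}
Yang, Kai Hao, and Alexander K. Zentefis. 2024. ``Monotone function intervals: Theory and applications.'' \emph{American Economic Review} 114(8):2239--2270.

\bibitem[Zeng(2023)]{Zeng}
Zeng, Yishu. 2023. ``Derandomization of persuasion mechanisms.'' \emph{Journal of Economic Theory} 212:105690.

\end{thebibliography}

\end{document}
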